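# A Short Proof of Equilibrium Existence in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a multi-agent influence diagram (MAID) tells us which kind of Nash equilibrium to expect. Fox et al. showed that sufficient information guarantees a pure equilibrium, that sufficient recall guarantees a behavioural one, and that a mixed one always exists. We give a short, self-contained proof. Each decision is treated as a separate player, who assumes that all decisions irrelevant to it are taken uniformly at random. Under sufficient recall, every equilibrium of this finite game is an equilibrium of the MAID. The only results we import are Nash's theorem and the soundness of d-separation.

## 1 Introduction

A multi-agent influence diagram (MAID) describes a game as a Bayesian network in which some of the conditional distributions are chosen by agents [5]. Agents observe only the parents of the decision they are taking, so they may forget what they once saw or did. A MAID can therefore fail to have a Nash equilibrium (NE) in behavioural policies.

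Fox, MacDermott, Hammond, Harrenstein, Abate and Wooldridge [1] study what can be guaranteed nonetheless. We take their main result to be the existence theorem [1, Proposition 3], which covers pure, behavioural and mixed policies. The mixed case is an instance of Nash's theorem. They obtain the pure case by backward induction along an ordering of subdiagrams, each carrying a family of subgames, and this rests on the soundness of the graphical criterion for strategic relevance. The behavioural case is imported from Hammond et al. [3].

In this note, we derive the pure and behavioural cases together from one lemma about a single decision, which we prove in full. The argument needs no subdiagrams or subgames, no decomposition into strongly connected components, no game tree, and no limit of perturbed games. We also reprove the accompanying non-existence result [1, Proposition 1], using one example for both types of imperfect recall. We do not revisit the results of [1] on correlated equilibria and complexity. The main text explains the construction, and the two short appendices contain the complete proofs.

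**Related Work.** MAIDs and relevance graphs are due to Koller and Milch [5], and sufficient recall to Milch and Koller [8]. Our Lemma 1 is a variant of the soundness results in [5]. Nilsson and Lauritzen [10, Theorem 1] state essentially its single-agent case for a decision that relies on no other, including the use of uniform rules (see also [7]). Its proof uses the auxiliary parents of Geiger, Verma and Pearl [2]. When the whole relevance graph is acyclic, our construction amounts to the sequential optimisation of [5, 7].

Giving every decision its own player is the idea behind the agent form [11]. Discounting an agent's own reluctance to reach a decision context also underlies counterfactual values [14]. Our contribution is to give each player its *own* uniform background, so that one application of Nash's theorem resolves all cycles between agents. We know of no earlier use of this game, although we have not checked it against the full proofs in [3, 8].

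## 2 The Model

All variables have finite, non-empty domains. In a directed acyclic graph (DAG), $\mathbf{Pa}_V$ and $\mathbf{Desc}_V$ denote the parents and the proper descendants of $V$, and $\mathbf{Fa}_V=\mathbf{Pa}_V\cup\{V\}$.

**Example 1.** *Alice decides whether to travel to a concert ($A_1$) and then, remembering this, whether to go in ($A_2$). Staying at home is worth 1, whatever the value of $A_2$. Travelling is worth 2 if she goes in and 0 otherwise.*

**Definition 1** ([5]). A **MAID** consists of a finite set of agents and a DAG on a finite set $\mathbf V$ of variables. These are divided into chance variables, decisions $\mathbf D=\bigsqcup_i\mathbf D^i$, and real-valued utility variables $\bigsqcup_i\mathbf U^i$, where $i$ ranges over the agents. Each $V\notin\mathbf D$ comes with a conditional distribution $\Pr(V\mid\mathbf{Pa}_V)$.

A **decision rule** for $D$ is a conditional distribution $\pi_D(D\mid\mathbf{Pa}_D)$, and a value of $\mathbf{Pa}_D$ is a **context**. A rule is **pure** if it is deterministic, and **uniform** if it makes all actions equally likely in every context. A **(behavioural) policy** $\pi^i$ gives a rule for each of agent $i$'s decisions, and a **profile** $\pi$ gives a policy for each agent. Policies and profiles are pure if all their rules are. A profile induces the distribution

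$$
\Pr\nolimits^{\pi}(\mathbf v)=\prod_{V\notin\mathbf D}\Pr(v\mid\mathbf{pa}_V)\prod_{D\in\mathbf D}\pi_D(d\mid\mathbf{pa}_D) \tag{1}
$$

and the expected utilities $EU^i(\pi)=\mathbb E^\pi\big[\sum_{U\in\mathbf U^i}U\big]$. A rule for $D\in\mathbf D^i$ is **optimal against** a profile $\sigma$ if it maximises $EU^i(\rho,\sigma_{-D})$ over all rules $\rho$ for $D$.

**Definition 2.** A profile $\pi$ is an **NE in behavioural policies** if $EU^i(\pi)\ge EU^i(\varpi^i,\pi^{-i})$ for all agents $i$ and policies $\varpi^i$. If $\pi$ is also pure, it is an **NE in pure policies**. An **NE in mixed policies** is a mixed equilibrium of the normal-form game in which each agent $i$ selects a pure policy and receives $EU^i$.

A path in a DAG is **blocked** by a set $\mathbf Z$ if it has an interior non-collider in $\mathbf Z$, or a collider that is neither in $\mathbf Z$ nor an ancestor of a member of $\mathbf Z$. Two sets are **d-separated** by $\mathbf Z$ if all paths between them are blocked.

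**Definition 3** ([5]). Form $\mathcal G^+$ from the MAID's DAG by giving every decision $E$ a new parent $\Pi_E$. For $D\in\mathbf D^i$, let $\mathbf U_D=\mathbf U^i\cap\mathbf{Desc}_D$ and

$$
\mathbf R_D=\{E\in\mathbf D\setminus\{D\} : \Pi_E\text{ is not d-separated from }\mathbf U_D\text{ by }\mathbf{Fa}_D\text{ in }\mathcal G^+\}.
$$

The **relevance graph** has vertex set $\mathbf D$ and an edge $E\to D$ whenever $E\in\mathbf R_D$.

This criterion is known as $s$-reachability. The relevance graph is the restriction of the mechanised graph of [1] to its decision rule nodes.

## 3 Imperfect Recall in MAIDs

An agent may be **forgetful**, losing track of an earlier observation or action. They may also be **absent-minded**, which is modelled in [1] by requiring several of their decisions to share one rule. Each of these decisions draws from the rule independently, so (1) is unchanged, but all policies must respect the sharing. As in [1, Definition 4 and its footnote], the next two conditions concern MAIDs without shared rules.

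**Definition 4** ([1, 8]). A MAID has **sufficient recall** if, for each agent $i$, the subgraph of the relevance graph induced by $\mathbf D^i$ is acyclic. It has **sufficient information** if the whole relevance graph is acyclic.

Example 1 satisfies both conditions, since $\mathbf R_{A_2}=\varnothing$ and $\mathbf R_{A_1}=\{A_2\}$. The next example shows that some condition is needed. It exploits the familiar gap between independent and correlated randomisation in teams [12], and is close to the counterexamples of [1, 13].

**Example 2.** *Alice hides a coin with a side of her choice facing up ($A$). Bob guesses the side twice ($B_1$ and $B_2$), observing nothing on either occasion. Alice pays him 1 if both guesses are right, and nothing otherwise. Forgetful Bob has a separate rule for each guess, whereas absent-minded Bob has one shared rule.*

**Proposition 1** ([1, Proposition 1]). *A MAID with a forgetful agent, or with an absent-minded agent, need not have an NE in behavioural policies.*

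## 4 Equilibrium Existence in MAIDs

We now turn to the main result.

**Proposition 2** ([1, Proposition 3]). *Let $\mathcal M$ be a MAID.*

*(a) If $\mathcal M$ has sufficient information, it has an NE in pure policies.*

*(b) If $\mathcal M$ has sufficient recall, it has an NE in behavioural policies.*

*(c) In all cases, including with shared rules, $\mathcal M$ has an NE in mixed policies.*

A natural attempt at (b) is to make each decision a player, pay it its owner's expected utility, and apply Nash's theorem. This fails already in Example 1. Suppose that Alice stays at home and plans never to go in. Neither rule can be improved alone, yet changing both doubles her utility. The trouble is that $A_2$ can afford to behave badly in a context that $A_1$ never produces. We remove this possibility by changing the payoffs.

**Definition 5.** Consider a MAID without shared rules. For a profile $\pi$ and a decision $D$, let $\pi^{[D]}$ be the profile that agrees with $\pi$ on $\mathbf R_D$ and is uniform at every other decision. The **relevance game** has one player for each decision. Player $D\in\mathbf D^i$ selects a pure rule for $D$ and receives

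$$
w_D(\pi)=EU^i\big(\pi_D,\ \pi^{[D]}_{-D}\big).
$$

In Example 1, player $A_2$ now assumes that Alice travels with probability $\frac12$, and so goes in on arrival. Player $A_1$ uses the actual rule at $A_2$, and so travels.

*Proof sketch for Proposition 2.* Rules outside $\mathbf R_D$ can affect which contexts of $D$ occur, but not which actions are best in them. Making these rules uniform loses no context. Hence, at an equilibrium $\pi$ of the relevance game, $\pi_D$ is optimal against *every* profile that agrees with $\pi$ on $\mathbf R_D$. Under sufficient recall, an agent's deviation can therefore be undone one decision at a time, in topological order, without any loss. Under sufficient information, an equilibrium of the relevance game can be built one pure rule at a time. Part (c) is Nash's theorem. The full proof is in Appendix B. ∎

## 5 Conclusion

The relevance game separates the roles of the two graphical conditions. Sufficient recall ensures that its equilibria are NEs of the MAID. Sufficient information additionally ensures that it has a pure equilibrium, found by solving one single-decision problem per decision. In both cases, uniform rules take care of the contexts that equilibrium play never reaches, a task otherwise performed by subgames or trembles.

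## References

[1] J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate and M. Wooldridge (2023). On imperfect recall in multi-agent influence diagrams. arXiv:2307.05059.

[2] D. Geiger, T. Verma and J. Pearl (1990). Identifying independence in Bayesian networks. *Networks* 20, 507–534.

[3] L. Hammond, J. Fox, T. Everitt, R. Carey, A. Abate and M. Wooldridge (2023). Reasoning about causality in games. *Artificial Intelligence* 320, 103919.

[4] D. Koller and N. Friedman (2009). *Probabilistic Graphical Models: Principles and Techniques*. MIT Press.

[5] D. Koller and B. Milch (2003). Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45, 181–221.

[6] S. L. Lauritzen (1996). *Graphical Models*. Oxford University Press.

[7] S. L. Lauritzen and D. Nilsson (2001). Representing and solving decision problems with limited information. *Management Science* 47, 1235–1251.

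[8] B. Milch and D. Koller (2008). Ignorable information in multi-agent scenarios. Technical report MIT-CSAIL-TR-2008-029.

[9] J. F. Nash (1950). Equilibrium points in n-person games. *Proceedings of the National Academy of Sciences* 36, 48–49.

[10] D. Nilsson and S. L. Lauritzen (2000). Evaluating influence diagrams using LIMIDs. *Proceedings of UAI 2000*. arXiv:1301.3881.

[11] R. Selten (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 25–55.

[12] B. von Stengel and D. Koller (1997). Team-maxmin equilibria. *Games and Economic Behavior* 21, 309–321.

[13] P. C. Wichardt (2008). Existence of Nash equilibria in finite extensive form games with imperfect recall: a counterexample. *Games and Economic Behavior* 63, 366–369.

[14] M. Zinkevich, M. Johanson, M. Bowling and C. Piccione (2007). Regret minimization in games with incomplete information. *Advances in Neural Information Processing Systems* 20.

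## A Strategic Relevance

We use the **soundness of d-separation** [2, 4, 6]: if a distribution factorises over a DAG, and $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint sets of variables with $\mathbf X$ and $\mathbf Y$ d-separated by $\mathbf Z$, then $\mathbf X$ and $\mathbf Y$ are conditionally independent given $\mathbf Z$. The distribution need not be positive.

**Lemma 1.** *In a MAID without shared rules, let $\pi$ be a profile and $D\in\mathbf D^i$. A rule for $D$ that is optimal against $\pi^{[D]}$ is optimal against every profile $\sigma$ that agrees with $\pi$ on $\mathbf R_D$.*

*Proof.* Put $\tau=\pi^{[D]}$ and $Y=\sum_{U\in\mathbf U_D}U$. Write $z$ for a context of $D$ and $d$ for an action. Each factor of (1) under $\tau$ is either positive or equal to the corresponding factor under $\sigma$, so

$$
\Pr\nolimits^\sigma(\mathbf v)>0\ \Longrightarrow\ \Pr\nolimits^\tau(\mathbf v)>0. \tag{2}
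$$

Let $Q(z,d)=\mathbb E^\tau[Y\mid z,d]$, taken to be 0 if $\Pr^\tau(z,d)=0$. We claim that

$$
\mathbb E^\sigma[Y\mid z,d]=Q(z,d)\qquad\text{whenever }\Pr\nolimits^\sigma(z,d)>0. \tag{3}
$$

Turn $\mathcal G^+$ into a Bayesian network by making each $\Pi_E$ a fair coin, with $E$ following $\sigma_E$ on heads and $\tau_E$ on tails. Let $\mathbf C=\{\Pi_E:E\notin\mathbf R_D\}$. The remaining coins have no effect. Thus $\mathbf V$ has distribution $\Pr^\sigma$ given that $\mathbf C$ is all heads, and $\Pr^\tau$ given that it is all tails.

Every $\Pi_E\in\mathbf C$ is d-separated from $\mathbf U_D$ by $\mathbf{Fa}_D$. For $E\ne D$, this is the definition of $\mathbf R_D$. A path from $\Pi_D$ to $\mathbf U_D$ continues from $D$ either to a child, and is blocked at $D$, or to a parent, and is blocked at that parent. So $Y$ is independent of $\mathbf C$ given $\mathbf{Fa}_D$. If $\Pr^\sigma(z,d)>0$, then by (2) the event $(z,d)$ has positive probability given all heads and given all tails. This proves (3).

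Now let $\rho$ be any rule for $D$. Summing $D$ and its descendants out of (1) shows that the distribution of the other variables does not depend on the rule at $D$. These variables include $\mathbf{Pa}_D$ and $\mathbf U^i\setminus\mathbf U_D$. The profile $(\rho,\sigma_{-D})$ also agrees with $\pi$ on $\mathbf R_D$, so (3) applies to it and gives

$$
EU^i(\rho,\sigma_{-D})=c_\sigma+\sum_z\Pr\nolimits^\sigma(z)\sum_d\rho(d\mid z)\,Q(z,d),
$$

where $c_\sigma$ does not depend on $\rho$. Therefore $\rho$ is optimal against $\sigma$ exactly when $\rho(\cdot\mid z)$ is supported on maximisers of $Q(z,\cdot)$ for every $z$ with $\Pr^\sigma(z)>0$. This criterion also holds with $\tau$ in place of $\sigma$. By (2), the criterion for $\tau$ implies the one for $\sigma$. ∎

## B Proofs

We use **Nash's theorem** [9]: a game with finitely many players, each having a finite, non-empty set of pure strategies, has an equilibrium in mixed strategies.

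*Proof of Proposition 1.* Suppose that Example 2 has an NE in behavioural policies. Let Bob's guesses be heads with probabilities $p$ and $q$, where $p=q$ if he is absent-minded. He could name Alice's likelier side both times, so he receives at least $\frac12$. Alice could choose either side, so she pays at most

$$
\min\{pq,\ (1-p)(1-q)\}\le\sqrt{p(1-p)\,q(1-q)}\le\tfrac14 .
$$

This is a contradiction. ∎

*Proof of Proposition 2.* We first show that, under sufficient recall, a profile $\pi$ is an NE whenever

$$
\pi_D\text{ is optimal against }\pi^{[D]}\text{ for every }D\in\mathbf D. \tag{$*$}
$$

Fix an agent $i$ and a policy $\varpi^i$. By sufficient recall, we can list $\mathbf D^i$ as $D_1,\dots,D_m$ with $\mathbf R_{D_k}\cap\mathbf D^i\subseteq\{D_1,\dots,D_{k-1}\}$. Start from $(\varpi^i,\pi^{-i})$ and, for $k=1,\dots,m$, replace the rule at $D_k$ by $\pi_{D_k}$. Just before step $k$, the current profile agrees with $\pi$ on $\mathbf R_{D_k}$. By $(*)$ and Lemma 1, the step does not decrease $EU^i$. The final profile is $\pi$, so $EU^i(\varpi^i,\pi^{-i})\le EU^i(\pi)$.

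To find a profile satisfying $(*)$, we make two observations. First, each rule contributes one factor to (1), so $EU^i$ and $w_D$ are affine in each rule separately. Second, every rule is the mean of a distribution over pure rules, obtained by drawing an action for each context independently. In particular, against any profile some optimal rule is pure.

(a) Visit the decisions in a topological order of the relevance graph. On reaching $D$, the rules on $\mathbf R_D$ have been chosen, and they determine $\pi^{[D]}$. Let $\pi_D$ be a pure rule optimal against it. The resulting pure profile satisfies $(*)$. Sufficient information implies sufficient recall, so this profile is an NE.

(b) By Nash's theorem, the relevance game has a mixed equilibrium. Let $\pi_D$ be the mean of player $D$'s mixed strategy. By the first observation, player $D$ receives $w_D(\pi)$, and would receive $w_D(\rho,\pi_{-D})$ from a mixed strategy with mean $\rho$. By the second, every rule $\rho$ is such a mean. Hence $\pi_D$ maximises $w_D(\rho,\pi_{-D})=EU^i(\rho,\pi^{[D]}_{-D})$ over all $\rho$, where $i$ owns $D$. This is $(*)$.

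(c) With or without shared rules, each agent has a finite, non-empty set of pure policies. Nash's theorem therefore applies to the normal-form game of Definition 2. ∎
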